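# The Worst-Case Conditioning of the IMGS(l) Preconditioner for Least Squares Problems

Claude

*Autonomous unpublished manuscript*

The IMGS($l$) method of Ito and Hayami factorizes an $m\times n$ matrix of full column rank as $A=QR$, orthogonalizing each column against the preceding $l$ columns of $Q$ only. It gives diagonal scaling for $l=0$ and the complete QR decomposition for $l=n-1$. We ask how ill-conditioned $Q$ can be between these two ends. In exact arithmetic, we determine the largest value of $\kappa(Q)$ subject to $\kappa(A)\le\kappa$, up to absolute constants, for all $\kappa\geq1$ and $1\le l\le n-2$. It is bounded independently of $n$. For $\kappa\ge2$ and sufficiently large $n$, it is of order $\kappa^3\log^2(l+1)$, and this order is attained by matrices that are already diagonally scaled. Thus IMGS($l$) can cube the condition number, and for fixed $l$ it cannot do worse. We also obtain corresponding upper and lower bounds on the number of iterations of both preconditioned GMRES methods for least squares problems.

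*Key words:* least squares problems, incomplete QR decomposition, condition number, GMRES, triangular truncation

## 1. Introduction

Consider the least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|,\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $n$. All vector and matrix norms are 2-norms, and $\kappa(A)=\|A\|\,\|A^\dagger\|$.

Ito and Hayami [5] solve (1.1) by applying GMRES to $ABz=b$ (method 1) or to $BAx=Bb$ (method 2). They take $B=R^{-1}Q^{\mathrm T}$, where $Q$ and $R$ come from their incomplete Gram–Schmidt process IMGS($l$). The nonzero eigenvalues of $AB$ and $BA$ are the squares of the singular values of $Q$. Hence $\kappa(Q)$ takes the place of $\kappa(A)$ in the convergence bounds.

One expects that a little orthogonalization is at least as good as none. Yet for the four most ill-conditioned of the larger test matrices in [5], the choice $l=100$ needed slightly more iterations than $l=0$. This suggests a question. Can IMGS($l$) spoil the conditioning of a matrix, and if so, by how much?

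Let $\Phi(n,l,\kappa)$ be the supremum of $\kappa(Q)$ over all matrices $A$ with $n$ columns of unit norm and $\kappa(A)\le\kappa$. For such matrices IMGS(0) returns $Q=A$, so $\Phi$ compares IMGS($l$) directly with diagonal scaling. We will show that, for $1\le l\le n-2$ and $\kappa\ge1$,

$$\Phi(n,l,\kappa)\asymp\omega\,\min\Big\{\kappa\omega,\ \sqrt{n/l}\Big\},\tag{1.2}$$

where

$$\omega=1+(\kappa-1)\log\mu,\qquad \mu=\min\{l+1,\ n-l\}.\tag{1.3}$$

Here $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Arithmetic is exact throughout.

Formula (1.2) has three consequences.

1. The loss does not accumulate indefinitely as columns are added: $\kappa(Q)$ is bounded in terms of $\kappa(A)$ and $l$ alone.
2. For $\kappa\ge2$ and large $n$, the worst case is of order $\kappa^3\log^2(l+1)$. The cube occurs already for $l=1$, and the order increases with $l$.
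3. The worst case stays bounded if and only if $(\kappa-1)\log\mu$ stays bounded. For instance, matrices with $\kappa(A)\le1.01$ can give arbitrarily large $\kappa(Q)$ when $l$ and $n-l$ are large.

Section 2 recalls the method and earlier analyses. Sections 3 and 4 prove the upper and the lower bound in (1.2), respectively. Section 5 treats the convergence of GMRES.

## 2. Previous work on incomplete QR decompositions

### 2.1. The IMGS($l$) method

Write $A=[a_1,\dots,a_n]$ and $Q=[q_1,\dots,q_n]$. Arranged by columns, the method of [5] is as follows.

**Algorithm 2.1.** IMGS($l$) method

> **for** $j=1,\dots,n$
> &emsp; $v=a_j$
> &emsp; **for** $i=\max(1,j-l),\dots,j-1$: $\ r_{ij}=q_i^{\mathrm T}v,\quad v=v-r_{ij}q_i$
> &emsp; $r_{jj}=\|v\|,\quad q_j=v/r_{jj}$
> **end**

We will use the following characterization of its output.

**Lemma 2.1.** *Let $A$ have full column rank. Then IMGS($l$) computes the unique factorization $A=QR$ in which $R$ is upper triangular with positive diagonal and*

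$$r_{ij}=0\quad(j-i>l),\qquad q_i^{\mathrm T}q_j=\delta_{ij}\quad(|i-j|\le l).\tag{2.1}$$

*Moreover, $r_{ij}=q_i^{\mathrm T}a_j$ for $0\le j-i\le l$.*

*Proof.* By induction, the vectors $q_i$ used at step $j$ are orthonormal and lie in the span of $a_1,\dots,a_{j-1}$. The inner loop therefore subtracts from $a_j$ its orthogonal projection onto these vectors, and the remainder is nonzero. Conversely, (2.1) forces $r_{jj}q_j$ to equal this remainder. □

It follows that positive scaling of the columns of $A$ does not change $Q$, and that the factors of a direct sum are the direct sums of the factors. Also, $R$ and $Q^{\mathrm T}Q$ are continuous functions of $A^{\mathrm T}A$.

Since $Q$ consists of $\lceil n/(l+1)\rceil$ groups of orthonormal columns, we have

$$1\le\|Q\|\le\lceil n/(l+1)\rceil^{1/2}.\tag{2.2}$$

### 2.2. Earlier analyses

Incomplete Gram–Schmidt preconditioning goes back to Jennings and Ajiz [6]. Wang, Gallivan and Bramley [10] analyzed a compressed version, proving existence for every full rank matrix and further properties when $A^{\mathrm T}A$ is an M-matrix. Ito and Hayami [5] proved that both GMRES methods with IMGS($l$) determine the least squares solution, but did not estimate $\kappa(Q)$. Hayami, Yin and Ito [4] analyzed the convergence of these GMRES methods in terms of the spectrum of the preconditioned matrix.

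There are condition number estimates for related processes. Napov [8] bounds the condition number for incomplete Cholesky factorizations with orthogonal dropping, in terms of the accuracy of the individual dropping steps. Güttel and Simunec [3] estimate the growth of the condition number of a nonorthogonal basis when one vector is appended, with applications to truncated Arnoldi processes. We know of no earlier bound for IMGS($l$) that depends only on $\kappa(A)$ and $l$, and of no matching lower bound.

## 3. The upper bound

### 3.1. Two lemmas

The first lemma is the classical logarithmic bound for triangular truncation; see Kwapień and Pełczyński [7].

**Lemma 3.1.** *The upper triangular part, including the diagonal, of a $k\times k$ matrix $M$ has norm at most $(1+\log_2k)\|M\|$.*

*Proof.* The entries with $i\le\lceil k/2\rceil\le j$ form a submatrix of $M$. The rest of the upper triangle consists of two triangles of order at most $k/2$, which share no row or column. The claim follows by induction. □

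The second lemma, a variant of Wielandt's inequality, supplies the factor $\kappa-1$ in (1.3).

**Lemma 3.2.** *Let the singular values of $A$ lie in $[1,\kappa]$, and let $Z=A-\kappa A(A^{\mathrm T}A)^{-1}$. Then $\|Z\|\le\kappa-1$, and $r_{ij}=(Q^{\mathrm T}Z)_{ij}$ for $0<j-i\le l$.*

*Proof.* We have $|\sigma-\kappa/\sigma|\le\kappa-1$ for $\sigma\in[1,\kappa]$. Since $Q=AR^{-1}$, we also have $Q^{\mathrm T}Z=Q^{\mathrm T}A-\kappa R^{-\mathrm T}$, and $R^{-\mathrm T}$ is lower triangular. □

### 3.2. A bound independent of the dimension

The columns of $A$ need not have unit norm in the next theorem.

**Theorem 3.3.** *Let $1\le l\le n-2$, and let $A$ have full column rank and $\kappa(A)\le\kappa$. Put $\Omega=1+2(\kappa-1)(2+\log_2\mu)$. Then*

$$\kappa(Q)\le\Omega\,\min\big\{\kappa\Omega,\ \lceil n/(l+1)\rceil^{1/2}\big\}.$$

*Proof.* Multiply $A$ by a positive scalar so that its singular values lie in $[1,\kappa]$. Then $\|Q^\dagger\|\le\|R\|$ and $\|Q\|\le\kappa\|R^{-1}\|$. In view of (2.2), it suffices to prove

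$$\|R\|\le\Omega,\qquad\|R^{-1}\|\le\Omega.\tag{3.1}$$

Put $\rho=(\kappa-1)(2+\log_2\mu)$, so that $\Omega=1+2\rho$.

Divide $\{1,\dots,n\}$ into consecutive groups $I_1,I_2,\dots$ of size $l+1$, the last one possibly smaller. Then $|I_k|\le\mu$ for $k\ge2$. Let $A_k$, $Q_k$, $Z_k$ be the corresponding block columns of $A$, $Q$, $Z$. Each $Q_k$ has orthonormal columns. The matrix $R$ is block bidiagonal. Denote its $(k,k)$ block by $U_k$ and its $(k-1,k)$ block by $V_k$. Blocks that do not exist are read as zero.

Since $A_1=Q_1U_1$, we have $\|U_1\|\le\kappa$. For $k\ge2$, the diagonal entries of $U_k$ are at most $\kappa$, and its strictly upper triangular part is that of $Q_k^{\mathrm T}Z_k$. The block $V_k$ is obtained from $Q_{k-1}^{\mathrm T}Z_k$ by deleting an upper triangle of order $|I_k|$. Lemmas 3.1 and 3.2 therefore give

$$\|U_k\|\le\kappa+(\kappa-1)(1+\log_2\mu)=1+\rho,\qquad\|V_k\|\le\rho.$$

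This proves the first inequality in (3.1).

Next, let $X_k$ and $E_k$ be the block columns of $X=R^{-1}$ and of the identity. From $AX_k=Q_k$ we get $\|X_k\|\le1$. The equation $XR=I$ reads

$$X_kU_k=E_k-X_{k-1}V_k.$$

Since $X$ is upper triangular, the two terms on the right occupy disjoint rows. Let $x=(x_k)$ be a unit vector partitioned in the same way. Then

$$\sum_k\|X_kU_kx_k\|^2=1+s^2,\qquad\text{where}\quad s^2=\sum_k\|X_{k-1}V_kx_k\|^2\le\rho^2 .$$

Using $\|X_k\|\le1$ and then the triangle inequality, we obtain

$$\|Rx\|\ge\Big(\sum_k\|X_kU_kx_k+X_kV_{k+1}x_{k+1}\|^2\Big)^{1/2}\ge\sqrt{1+s^2}-s\ge\frac1{1+2\rho}.$$

This proves the second inequality in (3.1). □

Since $\mu\ge2$, we have $\Omega\asymp\omega$, and the upper bound in (1.2) follows. The step from bounded columns of $R^{-1}$ to a bounded norm is in the spirit of Datko's stability theorem [1].

## 4. The lower bound

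We construct one matrix for which $\|Q^\dagger\|$ is large and another for which $\|Q\|$ is large, and then take their direct sum.

Throughout this section,

$$0<t<1,\qquad\varepsilon=1-t,\qquad\eta=t/\varepsilon,$$

so that $1+\eta=1/\varepsilon$. In the end $\eta$ will be a constant multiple of $\kappa-1$. We call a nonsingular square matrix $A$ *admissible* if its columns have unit norm and

$$\|A\|\le1+Ct,\qquad\|A^{-1}\|\le(1+Ct)/\varepsilon.\tag{4.1}$$

In each construction, $C$ is independent of $n$, $l$ and $t$.

### 4.1. The smallest singular value

The first construction uses a Hilbert-type matrix, the standard example for the sharpness of Lemma 3.1.

**Lemma 4.1.** *For $1\le l\le n-2$, there is an admissible matrix of order $n$ with $\|Q^\dagger\|\gtrsim1+\eta\log\mu$.*

*Proof.* Put $p=\mu-1$, and define $M\in\mathbf R^{p\times p}$ by

$$m_{ij}=\frac1{\pi(j-i+\frac12)}.$$

These numbers are Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm i\xi/2}$ on $(0,2\pi)$, so $\|M\|\le1$. Let $T$ be the upper triangular part of $M$. Testing with the vector of ones and using Chebyshev's sum inequality, we find

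$$\|T\|\ge\frac1p\sum_{k=0}^{p-1}\frac{p-k}{\pi(k+1)}\ge\frac{\log\mu}{2\pi}.$$

Let $\hat A$ be the identity of order $n$ with column $l+1+j$ replaced by

$$t\sum_{i=1}^pm_{ij}e_i+\varepsilon e_{l+1+j}\qquad(j=1,\dots,p).$$

Apart from an identity block, $\hat A$ equals

$$\begin{bmatrix}I&0\\0&\varepsilon I\end{bmatrix}\begin{bmatrix}I&tM\\0&I\end{bmatrix}.$$

Hence it satisfies (4.1) with $C=1$. Its column norms are at most 1 and at least $\max\{\varepsilon,2t/\pi\}\ge1/(1+3t)$. Normalizing the columns therefore gives an admissible matrix with the same factor $Q$.

To identify $Q$, put

$$y_j=t\sum_{i\le j}m_{ij}e_i+\varepsilon e_{l+1+j},$$

and let $[y_1,\dots,y_p]=WU$ be the complete QR decomposition. We claim that $Q$ is the identity with columns $l+2,\dots,l+1+p$ replaced by $W$.

Indeed, the $j$th column of $W$ is orthogonal to all other columns of this matrix, except possibly $e_1,\dots,e_j$, and these are more than $l$ positions away. Column $l+1+j$ of $\hat A$ is $y_j+t\sum_{j<i\le p}m_{ij}e_i$, so $R$ has the required band structure and positive diagonal. Lemma 2.1 proves the claim.

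Take a unit vector $x$ with $\|Tx\|=\|T\|$. The vector $WUx-t\sum_i(Tx)_ie_i$ has norm $\varepsilon$. Its coefficient vector with respect to the columns of $Q$ has norm at least $\|Ux\|=(\varepsilon^2+t^2\|T\|^2)^{1/2}$. Thus $\|Q^\dagger\|\ge(1+\eta^2\|T\|^2)^{1/2}$. □

### 4.2. Factorizations generated by symbols

To make $\|Q\|$ large, we use shift-invariant systems of vectors. Write $z=e^{\mathrm i\xi}$ with $|\xi|\le\pi$. We work in the real Hilbert space of square integrable vector functions with $F(\bar z)=\overline{F(z)}$ and inner product $(F,G)=\frac1{2\pi}\int F^*G\,d\xi$.

Let $\mathcal Q(z)$ be a continuous matrix function with $\nu\in\{1,2\}$ columns in this space. Let $\mathcal R(z)$ be a real $\nu\times\nu$ matrix polynomial that is nonsingular for $|z|\le1$, with $\mathcal R(0)$ positive diagonal. Put $\mathcal A=\mathcal Q\mathcal R$ and

$$q_{\nu k+i}=z^{-k}\mathcal Qe_i,\qquad a_{\nu k+i}=z^{-k}\mathcal Ae_i\qquad(k\in\mathbf Z,\ 1\le i\le\nu).$$

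Expanding $\mathcal R$ in powers of $z$ expresses $a_j$ as a combination of the $q_i$ with $i\le j$, in which $q_j$ has a positive coefficient.

**Lemma 4.2.** *Let $K\ge1$, and suppose that*

* (a) *$(q_i,q_j)=\delta_{ij}$ for $|i-j|\le l$, and the expansion of $a_j$ involves only $q_{j-l},\dots,q_j$;*
* (b) *the singular values of $\mathcal A(z)$ lie in $[\varepsilon/(1+Ct),\,1+Ct]$ for $|z|=1$, and $\|a_j\|\ge1/(1+Ct)$ for all $j$;*
* (c) *$\|\mathcal Q(z)e_1\|\gtrsim K$ for $|\xi|\le1/(lK^2)$.*

*Then for every $n>l$ there is an admissible matrix of order $n$ with $\|Q\|\gtrsim\min\{K,\sqrt{n/l}\}$.*

*Proof.* Identify the span of $q_1,\dots,q_n$ isometrically with $\mathbf R^n$, and put

$$\hat A=[q_1,\dots,q_l,a_{l+1},\dots,a_n].$$

We first estimate its singular values. Write $[\beta_-,\beta_+]$ for the interval in (b), so that $\beta_-\le1\le\beta_+$. By Parseval's identity,

$$\beta_-\|x\|\le\Big\|\sum_{j\in\mathbf Z}x_ja_j\Big\|\le\beta_+\|x\|\qquad(x\in\ell^2).\tag{4.2}$$

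The Taylor series of $\mathcal R^{-1}$ expresses each $q_i$ through the $a_j$ with $j\le i$. Hence, for $y\in\mathbf R^l$, there is $x'\in\ell^2$ with

$$\sum_{i=1}^ly_iq_i=\sum_{j\le l}x'_ja_j.$$

This vector has norm $\|y\|$, so $\|y\|/\beta_+\le\|x'\|\le\|y\|/\beta_-$. A second application of (4.2) shows that the singular values of $\hat A$ lie in $[\beta_-/\beta_+,\ \beta_+/\beta_-]$. We also have $\|\hat A\|\le1+\beta_+$.

Use the first upper bound when $t\le\frac12$ and the second when $t>\frac12$. This gives (4.1) for $\hat A$. Its column norms lie between $1/(1+Ct)$ and $1+Ct$, so normalizing them gives an admissible matrix. By (a) and Lemma 2.1, its factor is $Q=[q_1,\dots,q_n]$.

Let $p=\min\{\lceil n/\nu\rceil,\lfloor lK^2\rfloor\}$. On the interval in (c) we have $|\sum_{k=0}^{p-1}z^{-k}|\ge p/2$. Therefore

$$p\,\|Q\|^2\ge\Big\|\sum_{k=0}^{p-1}q_{\nu k+1}\Big\|^2\gtrsim p^2K^2\cdot\frac1{lK^2}=\frac{p^2}l,$$

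and so $\|Q\|^2\gtrsim p/l\gtrsim\min\{K^2,n/l\}$. □

A scalar symbol suffices to obtain the correct power of $\kappa$.

**Lemma 4.3.** *Let $t>\frac12$ and $n>l\ge1$. There is an admissible matrix of order $n$ with $\|Q\|\gtrsim\min\{\varepsilon^{-2},\sqrt{n/l}\}$.*

*Proof.* Put $\theta_1=1-\varepsilon^2$ and $\theta_2=1-\varepsilon^4$, and let

$$P_i=\frac{1-\theta_i^2}{|1-\theta_iz^l|^2}=\sum_{k\in\mathbf Z}\theta_i^{|k|}z^{lk},\qquad H=\frac{P_1+P_2}8+\Big(\frac34-\frac{\theta_1+\theta_2}4\cos l\xi\Big).$$

The term in parentheses lies in $[\frac14,\frac54]$. Take $\nu=1$, $\mathcal Q=\sqrt H$ and $\mathcal R=1-\theta_1z^l$.

The mean of $H$ is 1, and its Fourier coefficients of orders $1,\dots,l$ vanish. This gives (a). Next,

$$|\mathcal R|\le|1-\theta_2z^l|+\theta_2-\theta_1\le\varepsilon^{-2}|1-\theta_2z^l|,$$

so $|\mathcal R|^2P_2\le2$. Hence $\varepsilon^2/8\le|\mathcal A|^2\le6$, and the mean of $|\mathcal A|^2$ is at least $\frac14$. Since $t>\frac12$, this gives (b). Finally, $P_2\ge1/(4\varepsilon^4)$ for $|\xi|\le\varepsilon^4/l$, which gives (c) with $K=\varepsilon^{-2}$. □

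### 4.3. Auxiliary polynomials

To gain a further factor $\log l$, we need a polynomial $f$ with bounded imaginary part and $f(1)\asymp\log l$. The product $|\operatorname{Im}f|\,|f|$ will enter the estimates for $\mathcal A$. We control it with a second polynomial $g$, which is large wherever this product is large but vanishes at $z=1$.

**Lemma 4.4.** *Let $s\ge8$ be an integer, let $N=s^3$, and put*

$$h=\frac1N\sum_{j=1}^N(1-\cos j\xi).$$

*There are real polynomials $f$ and $g$ of degree at most $N$ with $f(0)=g(0)=g(1)=0$ such that $\lambda:=f(1)$ satisfies $\lambda\ge1$ and $\lambda\asymp\log s$, and such that on the unit circle*

$$|f|+|g|\lesssim\lambda,\qquad|\operatorname{Im}g|\lesssim1,\qquad|\operatorname{Im}f|\lesssim\sqrt h,\qquad h+|f|^2/\lambda^2\gtrsim1,\tag{4.3}$$

$$|\operatorname{Im}f|\,|f|\lesssim h\,(1+|g|).\tag{4.4}$$

*Proof.* First note that

$$h\asymp\min\{1,N^2\xi^2\}.$$

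For $N|\xi|\le\pi$ this follows from $1-\cos j\xi\asymp j^2\xi^2$. For $N|\xi|\ge\pi$ it follows from $\sum_{j=1}^N\cos j\xi\le\pi/(2|\xi|)\le N/2$.

Let $S_k=\sum_{j=1}^kz^j/j$. Using $|z^j-1|\le j|\xi|$ for $j\le1/|\xi|$, and summation by parts for the remaining terms, we get

$$S_k(z)=\log\min\{k,1/|\xi|\}+O(1),\tag{4.5}$$

uniformly in $k$ and $\xi$. Define

$$f=S_{s^2}-S_s-\frac{s^2-s}Nz^N,\qquad g=S_s+S_{s^2}-S_N-\gamma z,$$

where $\gamma$ is chosen so that $g(1)=0$. By (4.5), $\gamma$, $\operatorname{Im}f$ and $\operatorname{Im}g$ are $O(1)$, and $|f|+|g|\lesssim\log s$. Also,

$$\lambda\ge\log(s-1)-1/s\ge\tfrac12\log s\ge1.$$

The coefficients $f_j$ of $f$ satisfy

$$\sum_jjf_j=0,\qquad\sum_jj|f_j|\le2s^2.\tag{4.6}$$

Hence $|f(z)-\lambda|\le2s^2|\xi|$. This gives $|\operatorname{Im}f|\lesssim\min\{1,N|\xi|\}\asymp\sqrt h$. It also gives $|f|\ge3\lambda/4$ for $|\xi|\le1/N$. Thus (4.3) holds.

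For (4.4) we distinguish four ranges. In the first three, $h\asymp1$.

*If $|\xi|\ge s^{-1}$,* then $f=O(1)$ by (4.5).

*If $s^{-2}\le|\xi|\le s^{-1}$,* then $g=\log s+O(1)$, so $|\operatorname{Im}f|\,|f|\lesssim\log s\lesssim1+|g|$.

*If $s^{-3}\le|\xi|\le s^{-2}$,* put $x=s^2|\xi|\le1$. Then $|\operatorname{Im}f|\le2x$ and $g=\log s+\log x+O(1)$. Hence

$$|\operatorname{Im}f|\,|f|\lesssim x\log s\le x\big(|g|+\log(1/x)+C\big)\lesssim1+|g|.$$

*If $|\xi|\le s^{-3}$,* then (4.6) gives

$$|\operatorname{Im}f|=\Big|\sum_jf_j(\sin j\xi-j\xi)\Big|\le\tfrac13s^2N^2|\xi|^3\lesssim h/s,$$

while $|f|\lesssim\log s$. □

### 4.4. The largest singular value

**Lemma 4.5.** *For $n>l\ge1$, there is an admissible matrix of order $n$ with*

$$\|Q\|\gtrsim\min\big\{J,\sqrt{n/l}\big\},\qquad J=(1+\eta)\big(1+\eta\log(l+1)\big).$$

*Proof.* Suppose first that $l<1024$. If $t\le\frac12$, then $J\lesssim1$ and the identity matrix suffices. If $t>\frac12$, then $J\lesssim\varepsilon^{-2}$ and Lemma 4.3 applies.

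Now let $l\ge1024$. Apply Lemma 4.4 with $s=\lfloor(l/2)^{1/3}\rfloor$, so that $\lambda\asymp\log(l+1)$. Put

$$d=\lfloor l/2\rfloor+1>N,\qquad K=t\lambda/\varepsilon^2=\eta(1+\eta)\lambda.$$

Then $J\lesssim1+K$. If $K<1$, the identity again suffices. We therefore assume $K\ge1$ and verify the hypotheses of Lemma 4.2 with $\nu=2$.

*Step 1. The symbols.* By the Fejér–Riesz theorem, a positive even trigonometric polynomial of degree at most $N$ equals $|u|^2$ on the circle, where $u$ is a real polynomial of degree at most $N$ without zeros in $|z|\le1$ (see, e.g., [9]). Choose such a $u$ with

$$|u|^2=\varepsilon^4+t^2(h+|f|^2+|g|^2),\qquad u(0)>0.$$

Then $u(1)>0$ as well. Put

$$\theta=1\quad\text{if }t\le\tfrac12,\qquad\theta=1-\varepsilon^2/\lambda^2\quad\text{if }t>\tfrac12.$$

For $\alpha\in\{\theta,1\}$, define

$$v_\alpha=u-\alpha tz^df,\qquad\sigma_\alpha=\big(\varepsilon^4+t^2h+(1-\alpha^2)t^2|f|^2\big)^{1/2},$$

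$$D_\alpha=\sigma_\alpha^2+t^2|g|^2=|u|^2-\alpha^2t^2|f|^2\ \ge\ \varepsilon^4+t^2(h+|g|^2).\tag{4.7}$$

On the circle, $z^d\bar f$ and $z^d\bar g$ are real polynomials containing only the powers $z,\dots,z^{d-1}$. Put $w=u-\theta tz^d\bar f$. Since $|u|>t|f|$ on the circle, Rouché's theorem shows that $v_\alpha$ and $w$ have no zeros in $|z|\le1$. Let

$$\mathcal Q_\alpha=\begin{bmatrix}\sigma_\alpha/v_\alpha&0\\ tz^dg/v_\alpha&1\end{bmatrix},\qquad\mathcal Q=\frac1{\sqrt2}\begin{bmatrix}\mathcal Q_\theta\\\mathcal Q_1\end{bmatrix},\qquad\mathcal R=\begin{bmatrix}w&0\\-tz^d\bar g&1\end{bmatrix}.$$

Then $\det\mathcal R=w$ and $\mathcal R(0)=\operatorname{diag}(u(0),1)$, as required. The block $\mathcal Q_\theta$ will bound $\mathcal A$ from below, and the block $\mathcal Q_1$ will make $\mathcal Q$ large near $z=1$.

*Step 2. Condition (a).* The degree of $\mathcal R$ is at most $d-1$. Hence $a_{2k+1}$ involves only those $q_i$ with $0\le2k+1-i\le2(d-1)\le l$, and $a_{2k+2}=q_{2k+2}$.

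The inner products $(q_i,q_j)$ are Fourier coefficients of $\mathcal Q^*\mathcal Q$, which is the average of the two matrices $\mathcal Q_\alpha^*\mathcal Q_\alpha$. Put $\chi=\alpha tz^df/u$. This function is analytic with $|\chi|<1$ in the closed disc, and it vanishes to order greater than $d$ at 0. The $(1,1)$ entry of $\mathcal Q_\alpha^*\mathcal Q_\alpha$ is

$$\frac{D_\alpha}{|v_\alpha|^2}=\frac{1-|\chi|^2}{|1-\chi|^2}=1+\sum_{j\ge1}(\chi^j+\bar\chi^j),$$

the classical density associated with the Schur function $\chi$ [9]. The $(2,1)$ entry is $tz^dg/v_\alpha$, which is also analytic and vanishes to order greater than $d$ at 0. The $(2,2)$ entry is 1.

Thus $\mathcal Q^*\mathcal Q-I$ has no Fourier coefficients of orders $-d,\dots,d$. It follows that $(q_i,q_j)=\delta_{ij}$ for $|i-j|\le2d$, and $2d>l$.

*Step 3. Condition (b).* Put $\varphi_\alpha=w/v_\alpha$. Then

$$\mathcal Q_\alpha\mathcal R=\begin{bmatrix}\sigma_\alpha\varphi_\alpha&0\\0&1\end{bmatrix}\begin{bmatrix}1&0\\y_\alpha&1\end{bmatrix},\qquad y_\alpha=tz^d\big((\varphi_\alpha-1)g+2\mathrm i\operatorname{Im}g\big).\tag{4.8}$$

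By (4.7), $|u|\le\sqrt{D_\alpha}+t|f|$. Together with (4.3), (4.4) and $h\le2$, this gives

$$|\operatorname{Im}f|\,|u|\lesssim\sqrt{hD_\alpha}+th(1+|g|)\lesssim\sqrt{hD_\alpha}.\tag{4.9}$$

Furthermore,

$$|v_\alpha|\ge|u|-\alpha t|f|\ge\frac{D_\alpha}{2|u|},\qquad|w|\ge\frac{D_\theta}{2|u|},\qquad|w-v_\alpha|\le2t|\operatorname{Im}f|+(\alpha-\theta)t|f|.$$

We have $|u|+|f|\lesssim\lambda$, $\ \alpha-\theta\le\varepsilon^2/\lambda^2$ and $\sqrt{D_\alpha}\ge\varepsilon^2$. Hence (4.9) yields

$$|\varphi_\alpha-1|\sqrt{D_\alpha}\le\frac{2|u|\,|w-v_\alpha|}{\sqrt{D_\alpha}}\lesssim t.\tag{4.10}$$

In the same way,

$$|\varphi_\theta^{-1}-1|\le\frac{4t|\operatorname{Im}f|\,|u|}{D_\theta}\lesssim t\sqrt{h/D_\theta}\lesssim t.\tag{4.11}$$

In the last step we used $D_\theta\ge1/16$ for $t\le\frac12$, and $D_\theta\ge h/4$ for $t>\frac12$.

Both $\sigma_\alpha$ and $t|g|$ are at most $\sqrt{D_\alpha}$, and $\sigma_\alpha^2\le1+Ct^2$. So (4.10) gives

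$$|y_\alpha|\lesssim t,\qquad|\sigma_\alpha\varphi_\alpha|\le1+Ct.$$

By (4.8), $\|\mathcal Q_\alpha\mathcal R\|\le1+Ct$ for both values of $\alpha$. Hence $\|\mathcal A\|\le1+Ct$.

For the lower bound, note that $\sigma_\theta\ge\varepsilon^2\ge\varepsilon/(1+2t)$ if $t\le\frac12$. If $t>\frac12$, then (4.3) gives

$$\sigma_\theta^2\ge\tfrac14\big(h+\varepsilon^2|f|^2/\lambda^2\big)\gtrsim\varepsilon^2.$$

In both cases (4.8) and (4.11) give $\|(\mathcal Q_\theta\mathcal R)^{-1}\|\le(1+Ct)/\varepsilon$. For $t\le\frac12$ the two blocks of $\mathcal A$ coincide. For $t>\frac12$ the factor $1/\sqrt2$ is absorbed in $1+Ct$. So the smallest singular value of $\mathcal A$ is at least $\varepsilon/(1+Ct)$.

It remains to bound the norms $\|a_j\|$ from below. For $t\le\frac12$ the estimate just proved suffices. For $t>\frac12$ we have $\|a_{2k+2}\|=1$, and (4.11) gives $|\sigma_\theta\varphi_\theta|^2\gtrsim h$. Since $h$ has mean 1, we get $\|a_{2k+1}\|\gtrsim1$.

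*Step 4. Condition (c).* Both $g$ and $h$ vanish at $z=1$. Therefore

$$0<v_1(1)=\sqrt{\varepsilon^4+t^2\lambda^2}-t\lambda\le\frac{\varepsilon^2}{2K}.$$

The polynomial $v_1$ has degree at most $l+1$, and $|v_1|\lesssim\varepsilon^2+t\lambda\lesssim\varepsilon^2K$ on the circle. Bernstein's inequality $\max|v_1'|\le(\deg v_1)\max|v_1|$ now gives

$$|v_1(z)|\lesssim\varepsilon^2/K+l\varepsilon^2K|\xi|\lesssim\varepsilon^2/K\qquad\text{for }|\xi|\le1/(lK^2).$$

On this interval, $\|\mathcal Qe_1\|^2\ge D_1/(2|v_1|^2)\gtrsim K^2$. Lemma 4.2 completes the proof. □

### 4.5. The order of the worst case

Combining the two constructions, we obtain the main result.

**Theorem 4.6.** *For $1\le l\le n-2$ and $\kappa\ge1$, with $\omega$ as in (1.3),*

$$\Phi(n,l,\kappa)\asymp\omega\min\big\{\kappa\omega,\sqrt{n/l}\big\}.$$

*The same holds if the columns of $A$ are not required to have unit norm.*

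*Proof.* Theorem 3.3 gives the upper bound for both versions. It remains to prove the lower bound with unit columns, and we may assume $\kappa>1$.

Let $C_0$ be a constant for which (4.1) holds in both Lemma 4.1 and Lemma 4.5. Choose $t$ so that $\eta=(\kappa-1)/(1+C_0)^2$. The matrices from these lemmas, and their direct sums, then satisfy

$$\kappa(A)\le\frac{(1+C_0t)^2}{1-t}\le1+(1+C_0)^2\eta=\kappa.$$

Moreover, $1+\eta\asymp\kappa$ and $1+\eta\log\mu\asymp\omega$.

If $n<4l+2$, then $\sqrt{n/l}<\sqrt6$. Lemma 4.1 gives $\kappa(Q)\ge\|Q^\dagger\|\gtrsim\omega$, which is sufficient.

If $n\ge4l+2$, then $\mu=l+1$. Take the direct sum of the matrix of order $2l+1$ from Lemma 4.1 and the matrix of order $n-2l-1\ge n/2$ from Lemma 4.5. For this matrix, $\|Q^\dagger\|\gtrsim\omega$ and $\|Q\|\gtrsim\min\{\kappa\omega,\sqrt{n/l}\}$. □

**Corollary 4.7.** *Let $l\ge1$ and $\kappa\ge2$. There is an absolute constant $C$ such that*

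$$\Phi(n,l,\kappa)\asymp\kappa^3\log^2(l+1)\qquad\text{for all }n\ge C\,l\,\kappa^4\log^2(l+1).$$

*Proof.* For such $n$ we have $\mu=l+1$, $\ \omega\asymp\kappa\log(l+1)$ and $\sqrt{n/l}\gtrsim\kappa\omega$. □

## 5. Convergence of the GMRES methods

A large condition number caused by a few outlying singular values need not slow down GMRES. We now show that the loss in Theorem 4.6 does appear in the worst-case iteration count.

Let $x_*$ solve (1.1), and let $x_k$ be the $k$th iterate without restarts, where $x_0\ne x_*$ and $B=R^{-1}Q^{\mathrm T}$. The relative quantities minimized by method 1 and method 2 are, respectively,

$$\delta_k^{(1)}=\frac{\|A(x_k-x_*)\|}{\|A(x_0-x_*)\|},\qquad\delta_k^{(2)}=\frac{\|B(b-Ax_k)\|}{\|B(b-Ax_0)\|}.$$

**Theorem 5.1.** *Let $l\ge1$ and $\kappa\ge1$, and put $\Gamma=\kappa\big(1+(\kappa-1)\log(l+1)\big)^2$.*

(i) *For every $A$ of full column rank with $\kappa(A)\le\kappa$, and all $b$, $x_0$ and $k$,*

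$$\delta_k^{(1)}\le2e^{-ck/\Gamma},\qquad\delta_k^{(2)}\le2\kappa\,e^{-ck/\Gamma}.$$

(ii) *There is a number $K\ge\max\{1,c\Gamma\}$ with the following property. For every $k\ge1$ there is a matrix $A$ with unit columns and $\kappa(A)\le\kappa$ such that, for each method $i=1,2$, some $b$ gives, with $x_0=0$,*

$$\delta_k^{(i)}\ge\Big(\frac{K-1}{K+1}\Big)^k.$$

*For the same $A$, both methods with IMGS(0) satisfy $\delta_k^{(i)}\le2e^{-2k/\kappa}$ for all $b$.*

*Proof.* (i) We use the usual Chebyshev estimate; cf. [4]. There is a polynomial $p$ of degree at most $k$ with $p(0)=1$ whose modulus at the squared singular values of $Q$ is at most $2e^{-2k/\kappa(Q)}$. The matrix $AB=QQ^{\mathrm T}$ is symmetric, and it annihilates $b-Ax_*$. This gives $\delta_k^{(1)}\le2e^{-2k/\kappa(Q)}$.

Since $p(BA)=A^\dagger p(AB)A$, the same bound multiplied by $\kappa$ holds for method 2. Finally, $\kappa(Q)\lesssim\Gamma$ by Theorem 3.3 if $n\ge l+2$, and $\kappa(Q)=1$ otherwise.

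(ii) By Theorem 4.6, there is a matrix $A_0$ with unit columns and $\kappa(A_0)\le\kappa$ whose factor $Q_0$ satisfies $K:=\kappa(Q_0)\gtrsim\Gamma$. If $K=1$, take $A=A_0$. Otherwise, let $\Lambda_-\le1\le\Lambda_+$ be the extreme eigenvalues of $Q_0^{\mathrm T}Q_0$, and put

$$G_\tau=(1-\tau)I+\tau A_0^{\mathrm T}A_0\qquad(0\le\tau\le1).$$

Each $G_\tau$ has unit diagonal, and its eigenvalues lie between the extreme eigenvalues of $A_0^{\mathrm T}A_0$.

Apply IMGS($l$) to $G_\tau^{1/2}$. As $\tau$ goes from 0 to 1, the extreme eigenvalues of $Q^{\mathrm T}Q$ move continuously from 1 to $\Lambda_-$ and $\Lambda_+$. Hence every point of $[\Lambda_-,\Lambda_+]$ is an eigenvalue for some $\tau$.

Let $\zeta_0<\dots<\zeta_k$ be the extremal points of the Chebyshev polynomial $T_k$ transplanted to this interval. Choose $\tau_j$ so that $\zeta_j$ is an eigenvalue, and set

$$A=G_{\tau_0}^{1/2}\oplus\dots\oplus G_{\tau_k}^{1/2}.$$

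Then $A$ has unit columns and $\kappa(A)\le\kappa$. Each of $AB$ and $BA$ has orthonormal eigenvectors for $\zeta_0,\dots,\zeta_k$, because these eigenvectors can be taken in different blocks.

The rest is Greenbaum's argument for the sharpness of the Chebyshev bound [2]. Let $c_j$ be the value at 0 of the $j$th Lagrange polynomial for these nodes. Since $A$ and $B$ are nonsingular, we can choose $b$ so that the initial residual, $b$ or $Bb$, is the combination of the above eigenvectors with coefficients $|c_j|^{1/2}$. Every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies

$$1=\Big(\sum_jc_jp(\zeta_j)\Big)^2\le\sum_j|c_j|\cdot\sum_j|c_j|\,p(\zeta_j)^2.$$

Hence $\delta_k^{(i)}\ge1/\sum_j|c_j|$. The $c_j$ alternate in sign, so

$$\sum_j|c_j|=T_k\Big(\frac{K^2+1}{K^2-1}\Big)\le\Big(\frac{K+1}{K-1}\Big)^k.$$

For IMGS(0) we have $B=A^{\mathrm T}$. Both $AB$ and $BA$ are then symmetric, and the Chebyshev estimate gives the last assertion. □

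Suppose that $\Gamma$ exceeds a suitable absolute constant, and let $0<\delta\le\frac12$. By Theorem 5.1, the number of iterations that method 1 needs to reach the tolerance $\delta$, in the worst case over all dimensions, is of order $\Gamma\log(1/\delta)$. The same holds for method 2 when also $\delta\le1/\kappa$. For matrices with unit columns, diagonal scaling needs only $O(\kappa\log(1/\delta))$ iterations.

## 6. Conclusions

We determined the worst-case condition number of the IMGS($l$) factor $Q$, up to absolute constants, as a function of $n$, $l$ and the bound $\kappa$ on $\kappa(A)$. It is bounded independently of the dimension. For $l\ge1$, $\kappa\ge2$ and large $n$, it is of order $\kappa^3\log^2(l+1)$, even for diagonally scaled matrices. The same quantity governs the worst-case convergence rate of both GMRES methods.

Ito and Hayami found $l=0$ to be the fastest choice in their experiments. Our results show that, in the worst case over large problems, $l\ge1$ can lose to $l=0$ by an unbounded factor in the number of iterations alone. These are results in exact arithmetic for specially constructed matrices, and the constants in the lower bounds have not been optimized. They do not describe the typical behaviour on random sparse matrices such as those in [5].
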